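# Asymmetric estimation with functional response: general kernels, arbitrary fixed designs and errors without finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study expectile function-on-scalar regression with $n$ curves observed at $m$ points each. The coefficient lies in a ball of a reproducing kernel Hilbert space with a continuous kernel. Existing minimax rates require finite variance and, under fixed design, a Sobolev space with nearly equispaced points. We assume only a bounded error moment of order $q\in(1,2]$ and put $\alpha=2(q-1)/q$. For every kernel and every fixed design, we determine the minimax risk up to constants when $q=2$, and up to a factor $(\log 3m)^{1-\alpha}$ otherwise. For every kernel with eigenvalues of order $k^{-2r}$, $r>1/2$, the best fixed design has risk of exact order $m^{-2r}+n^{-\alpha}$. Under uniform random design, the rate for Sobolev spaces of order $r$ is $(nm)^{-2r\alpha/(2r+\alpha)}+n^{-\alpha}$. When $q<2$, the eigenvalues no longer determine the random design rate, and we find the range of possible exponents. For $q<2$ and models with an intercept, we also construct kernels for which, under random design with bounded $m$, every expectile other than the mean is polynomially harder to estimate than the mean.

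*Key words and phrases:* expectile, functional regression, heavy tails, minimax rate, optimal design, reproducing kernel Hilbert space.

## 1. Introduction

Longitudinal studies record a trajectory for each subject at finitely many times, and the upper or lower part of the response distribution often matters as much as its center. A convenient description of such data is the varying-coefficient model
$$y_i(t)=x_i^T\beta_0(t)+\varepsilon_i(t),\qquad t\in[0,1],$$
in which $x_i\in\mathbb R^p$ and the error has conditional $\tau$-expectile zero (Newey and Powell (1987)). Subject $i\le n$ is observed at $T_{i1},\dots,T_{im}$. Under the *random design* these points are independent and uniform. Under a *fixed design* all subjects share the points $t_1,\dots,t_m$.

For the mean function, Cai and Yuan (2011) found the rates $(nm)^{-2r/(2r+1)}+n^{-1}$ and $m^{-2r}+n^{-1}$ under these two designs. Reimherr et al. (2019) treated function-on-scalar regression over general domains, and Gupta and Sriperumbudur (2026) treated general kernels and source conditions under random design. The closest work is that of Liu, Tu, Bao, Jiang and Kong, henceforth Liu et al. Their Theorems 1–4 give the same two rates for expectiles in a reproducing kernel Hilbert space (RKHS). All these results assume finite variance. The fixed design theorems of Liu et al. are confined to Sobolev spaces, and their upper bound needs spacings of order $1/m$.

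An expectile, however, exists as soon as the first moment does. With a $q$th moment, a scalar mean can be estimated with squared error $n^{-\alpha}$, where
$$\alpha=2(q-1)/q,$$
and no faster (Bubeck et al. (2013), Devroye et al. (2016)). Truncation and Huber losses have been developed for linear regression (Sun et al. (2020)), nonparametric and kernel regression (Chowdhury and Gopalan (2019), Feng and Wu (2020)) and linear expectile regression (Man et al. (2022)). These works concern scalar responses. For discretely observed curves, Shao and Yao (2023) handle heavy tails by replacing the mean with a robust location parameter.

In this paper we keep the expectile as the target and allow any $q\in(1,2]$, with arbitrary dependence within a curve. The rates of Liu et al. are the case $q=2$ of our results, which go further in three ways.

1. Under fixed design, one convex program gives the minimax risk for every continuous kernel and every set of points. It is sharp up to constants if $q=2$ or the space is Sobolev, and up to $(\log 3m)^{1-\alpha}$ in general. Every kernel with eigenvalues of order $k^{-2r}$ admits a design with risk of order $m^{-2r}+n^{-\alpha}$, and no design does better.
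2. Under random design, we obtain the sharp rate for any eigenvalue sequence, under a condition that holds for Sobolev spaces and is automatic if $q=2$.
3. If $q<2$ and that condition is dropped, the random design exponent can depend on the eigenfunctions. In models with an intercept it can also depend on whether $\tau=1/2$. By contrast, in regular location-scale models the function class alone determines the rate (Zhao and Yang (2023)).

Section 2 defines the estimator and states the rates, and Section 3 concludes. The paper is theoretical and reports no numerical study. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Clipped RKHS estimator

Let $\mathcal H$ be an infinite-dimensional RKHS on $[0,1]$ with continuous kernel $K$, scaled so that $K(t,t)\le1$. Write $K_t=K(\cdot,t)$. Let $\nu_1\ge\nu_2\ge\dots>0$ be the Mercer eigenvalues and $\phi_k$ the $L^2$-orthonormal eigenfunctions, and put $V_d=\operatorname{span}(\phi_1,\dots,\phi_d)$. Squared norms of vector-valued functions are summed over components, and $N=nm$.

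For a subspace $V\subset\mathcal H$ with $L^2$-orthonormal basis $e_1,\dots,e_d$, define
$$\ell_V(t)=\sum_{k\le d}e_k(t)^2,\qquad \underline\nu(V)=\inf_{f\in V,\ \|f\|_{\mathcal H}=1}\|f\|_2^2,\qquad \overline\nu(V)=\sup_{f\perp_{\mathcal H}V,\ \|f\|_{\mathcal H}=1}\|f\|_2^2 .$$
Thus $\int\ell_V=d$, $\underline\nu(V_d)=\nu_d$ and $\overline\nu(V_d)=\nu_{d+1}$.

Fix $\tau\in(0,1)$, and put $\psi(u)=|\tau-I(u<0)|\,u$ and $\rho(u)=u\psi(u)$. Expectiles are positively homogeneous, so the model is preserved by the normalization
$$z_i=\frac{x_i}{\max(1,|x_i|)},\qquad v_{ij}=\frac{y_i(T_{ij})}{\max(1,|x_i|)}.$$
Let $[v]_M=\max\{-M,\min(v,M)\}$.

**Definition 1.** *(Clipped expectile RKHS estimator) Given a closed subspace $V\subset\mathcal H$, weights $w_j\ge0$ and a threshold function $M\ge1$, let $\hat\beta$ be the minimizer of smallest $\mathcal H^p$-norm of*
$$\frac1n\sum_{i=1}^n\sum_{j=1}^m w_j\,\rho\big\{[v_{ij}]_{M(T_{ij})}-z_i^T\beta(T_{ij})\big\}$$
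*over $\beta\in V^p$ with $\|\beta\|_{\mathcal H^p}\le1$.*

### 2.2 Methods for computation

Each component of $\hat\beta$ lies in the span of the projections of the $K_{T_{ij}}$ onto $V$. In an $\mathcal H$-orthonormal basis of this span, we minimize a convex function with Lipschitz gradient over a Euclidean ball, so projected gradient descent applies. The Lagrange multiplier of the constraint plays the role of the penalty parameter of Liu et al.

### 2.3 Optimal rates of convergence

To cover both random curves and measurement errors, we write the error at $T_{ij}$ as $\varepsilon_i(T_{ij},U_{ij})$. The pairs $(x_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is a jointly measurable random function, and the $U_{ij}$ are i.i.d. uniform. The pairs, the $U_{ij}$ and the design are mutually independent. Write $(x,\varepsilon(t))$ for $(x_1,\varepsilon_1(t,U_{11}))$. We assume throughout:

(A1) The law of $x$ is fixed, and $E(xx^T)$ is finite and nonsingular.

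(A2) For some $q\in(1,2]$ and every $t$, $E[\psi\{\varepsilon(t)\}\mid x]=0$ and $E|\varepsilon(t)|^q\le1$.

Let $\mathcal P_q$ be the set of models satisfying (A2) and $\|\beta_0\|_{\mathcal H^p}\le1$. Other bounds on the moment and the norm reduce to these by rescaling. A zero expectile and variance $\sigma_0^2$ imply $|\psi(E\varepsilon)|\le\sigma_0$, so the finite variance setting is the case $q=2$.

The minimax risk is
$$\mathcal R_{n,m}=\inf_{\tilde\beta}\sup_{\mathcal P_q}E\|\tilde\beta-\beta_0\|_2^2 .$$
We call $\epsilon_{n,m}$ a *lower rate* if for every $\eta>0$ there is $c_\eta>0$ such that, for all $n$ and $m$,
$$\inf_{\tilde\beta}\sup_{\mathcal P_q}P\big(\|\tilde\beta-\beta_0\|_2^2\ge c_\eta\epsilon_{n,m}\big)\ge1-\eta .$$
This implies $\mathcal R_{n,m}\gtrsim\epsilon_{n,m}$, and a sum of two lower rates is a lower rate. Constants may depend on $\tau$, $q$, $K$ and the law of $x$. They never depend on $n$, $m$, $V$ or the design points.

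We begin with the random design.

**Theorem 1.** *Under random design, for every subspace $V\subset\mathcal H$ of finite dimension $d\ge1$, the following is a lower rate:*
$$\min\Big\{\underline\nu(V),\ \frac{(d/N)^\alpha}{\|\ell_V/d\|_{1/\alpha}}\Big\}+n^{-\alpha}.$$

**Theorem 2.** *Under random design, let $V$ have finite dimension $d\ge0$. Take $w_j=1/m$ and $M=\pi^{-1/q}$, where $\pi(t)=\min\{1,\ 1/n+\ell_V(t)/N\}$. Then*
$$\sup_{\mathcal P_q}E\|\hat\beta-\beta_0\|_2^2\lesssim\overline\nu(V)+\int_0^1\{\ell_V(t)/N\}^\alpha dt+\frac dN+n^{-\alpha}.$$

The two bounds meet under the following condition, which is used only in Corollary 1.

(A3) For every $d\ge1$, some $d$-dimensional $V$ has $\underline\nu(V)\gtrsim\nu_d$ and $\|\ell_V/d\|_{1/\alpha}\lesssim1$.

**Corollary 1.** *Condition (A3) holds if $q=2$, if $\sup_k\|\phi_k\|_{2/\alpha}<\infty$, or if $\mathcal H$ is a Sobolev space $\mathcal W_2^r$ of integer order. Under (A3) and random design,*
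$$\mathcal R_{n,m}\asymp\min_{d\ge0}\{\nu_{d+1}+(d/N)^\alpha\}+n^{-\alpha}.$$
*If also $\nu_k\asymp k^{-2r}$ with $r>1/2$, then $\mathcal R_{n,m}\asymp(nm)^{-2r\alpha/(2r+\alpha)}+n^{-\alpha}$.*

The transition from sparse to dense sampling thus moves from $m\asymp n^{1/(2r)}$ to $m\asymp n^{\alpha/(2r)}$. To describe what happens without (A3), put
$$\theta_-=\frac{2r\alpha}{2r+\alpha},\qquad \theta_+=\min\Big\{\alpha,\frac{2r\alpha}{2r\alpha+1}\Big\}.$$
For $r>1/2$, these exponents coincide when $q=2$, and $\theta_-<\theta_+$ otherwise.

**Theorem 3.** *Let $q<2$ and $r>1/2$, and consider the random design.*

*(i) Every kernel with $\nu_k\asymp k^{-2r}$ satisfies $N^{-\theta_+}+n^{-\alpha}\lesssim\mathcal R_{n,m}\lesssim N^{-\theta_-}+n^{-\alpha}$.*

*(ii) For each $\theta\in(\theta_-,\theta_+)$, some kernel with $\nu_k\asymp k^{-2r}$ has $\mathcal R_{n,m}\asymp N^{-\theta}+n^{-\alpha}$ at every level $\tau$.*

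**Theorem 4.** *Let $q<2$, $r>1/2$ and $\theta\in(\theta_-,\theta_+)$, and suppose the first covariate equals $1$. There are a kernel with $\nu_k\asymp k^{-2r}$ and a number $\theta'>\theta$ such that, under random design,*
$$\mathcal R_{n,m}\asymp N^{-\theta}+n^{-\alpha}\quad\text{for every }\tau\ne\tfrac12,\qquad \mathcal R_{n,m}\lesssim N^{-\theta'}+n^{-\alpha}\quad\text{for }\tau=\tfrac12 .$$

Since $\theta<\alpha$, the gap is a power of $n$ when $m$ is bounded. It arises because pooled observations from many locations estimate the average of the local means, but not the average of the local expectiles. By Corollary 1, no such gap exists when $q=2$.

We turn to a fixed design $t_1,\dots,t_m$. Call nonnegative numbers $(\lambda,w_1,\dots,w_m)$ *admissible* if
$$\|f\|_2^2\le\lambda\|f\|_{\mathcal H}^2+\sum_{j=1}^m w_jf(t_j)^2\quad\text{for all }f\in\mathcal H. \tag{1}$$
For $u>0$, define
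$$\Gamma(u)=\min\Big\{\lambda+u\sum_jw_j:\ (\lambda,w)\text{ admissible}\Big\}.$$
The minimum is attained, as the proof of Theorem 5 shows.

**Theorem 5.** *For every kernel and every fixed design, $\Gamma\{n^{-\alpha}(\log3m)^{\alpha-1}\}$ is a lower rate, with constants that do not depend on the kernel.*

**Theorem 6.** *For every kernel, fixed design and admissible $(\lambda,w)$, the estimator with $V=\mathcal H$, weights $w_j$ and $M=n^{1/q}$ satisfies*
$$\sup_{\mathcal P_q}E\|\hat\beta-\beta_0\|_2^2\le4\lambda+Cn^{-\alpha}\sum_jw_j,$$
*where $C$ does not depend on the kernel.*

Because $\Gamma(cu)\ge c\Gamma(u)$ for $c\le1$, these theorems give
$$(\log3m)^{\alpha-1}\,\Gamma(n^{-\alpha})\lesssim\mathcal R_{n,m}\lesssim\Gamma(n^{-\alpha}).$$
In particular, under finite variance $\mathcal R_{n,m}\asymp\Gamma(1/n)$, uniformly over all kernels and fixed designs.

Inequalities like (1) come from optimal recovery (Melkman and Micchelli (1979)). Juditsky and Nemirovski (2018) built priors from dual semidefinite programs to prove near-optimality of linear estimators under Gaussian noise. Here the dual solution also supplies the least favorable error process, and no logarithm is lost at $q=2$.

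The next result identifies the best design.

**Theorem 7.** *Every fixed design has lower rate $\nu_{m+1}+n^{-\alpha}$. Conversely, if $\lambda>0$ and $\sum_k\nu_k/(\nu_k+\lambda)\le m/6$, there are $m$ distinct points for which $(\lambda,4/m,\dots,4/m)$ is admissible. Hence every kernel with $\nu_k\asymp k^{-2r}$, $r>1/2$, satisfies*
$$\inf_{t_1,\dots,t_m}\mathcal R_{n,m}\asymp m^{-2r}+n^{-\alpha}.$$
*This order is attained with equal weights, by a design that does not depend on $n$, $q$ or $\tau$.*

For noiseless recovery, the order $m^{-2r}$ is due to Dolbeault et al. (2023). Chkifa et al. (2026) gave a constructive weighted version that is stable under bounded errors. Like theirs, our proof uses the barrier method of Batson et al. (2012). We use a single barrier, which yields equal weights.

The choice of points matters. For each $\gamma\in(0,2r-1)$, Section S4 gives a kernel with $\nu_k\asymp k^{-2r}$ for which the equispaced grid has lower rate $m^{-2r/(1+\gamma)}$. For Sobolev spaces, only the largest gap matters.

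**Corollary 2.** *Let $\mathcal H=\mathcal W_2^r$ with integer $r\ge1$. For any fixed design, let $\Delta$ be the length of the longest open subinterval of $[0,1]$ containing no design point. Then $\mathcal R_{n,m}\asymp\Delta^{2r}+n^{-\alpha}$.*

Finally, the unclipped estimator does not attain this rate in general.

**Proposition 1.** *In the setting of Corollary 2, let $p=1$, $x=1$ and $\tau=1/2$. Every estimator that is a function of the averages $n^{-1}\sum_iy_i(t_j)$, $j\le m$, has maximal risk at least $cn^{-2r\alpha/(2r+1-\alpha)}$.*

This covers the estimator of Liu et al. with any nonrandom penalty parameter. That estimator is therefore polynomially suboptimal when $q<2$ and $\Delta^{2r}\lesssim n^{-\alpha}$.

## 3. Conclusion

The minimax theory of expectile function-on-scalar regression extends to every moment order $q\in(1,2]$ and, under fixed design, to every continuous kernel. With polynomial eigenvalue decay, the eigenvalues determine the risk of the best fixed design for all $q$. They determine the random design risk only when $q=2$.

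Three questions are not settled here. The first is the logarithmic gap between Theorems 5 and 6 when $q<2$. The second is the random design expectile rate for a given kernel that violates (A3). The third is adaptation, since our estimator uses $q$ and a bound on the norm of $\beta_0$.

## Supplementary Material

Put $s=2/\alpha=q/(q-1)$ and $\tau_0=\min(\tau,1-\tau)$. We often use $\|f\|_\infty\le\|f\|_{\mathcal H}$. We write TV for total variation distance and $H$ for Hellinger distance. Recall that $\mathrm{TV}\le H$ and that $H^2$ is subadditive over products.

### S1. Tools for the lower bounds

A *mean model* consists of scalar observations $A_{ij}=A_i(T_{ij},U_{ij})$, with $A_i$ i.i.d. and independent of the covariates. We require its mean function $f$ to satisfy $\|f\|_{\mathcal H}\le1$, and $E|A(t)|^q\le4$ at every $t$ that the design can visit.

**Lemma 1.** *There are $c_1\in(0,1]$ and a randomized transformation, not depending on the model, that turns data from a mean model into data from a member of $\mathcal P_q$ with $\beta_0=(c_1f,0,\dots,0)^T$.*

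*Proof.* Let $S(A)$ equal $1+2A_+$ with probability $1-\tau$ and $-1-2A_-$ with probability $\tau$. If $\mu=EA\in[-1,1]$, then
$$E\psi\{S(A)-\mu\}=\tau(1-\tau)\{(1+2EA_+-\mu)-(1+2EA_-+\mu)\}=0 .$$
Also $|S(A)-\mu|\le2+2|A|$, whose $L^q$-norm is at most $10$. Set
$$y_i(T_{ij})=c_1|x_{i1}|\,S\{\operatorname{sgn}(x_{i1})A_{ij}\},\qquad c_1=\min\{1,(100Ex_{i1}^2)^{-1/2}\}.$$
The extra randomness can be encoded in $U_{ij}$. At points the design cannot visit, set the error to zero. ∎

It therefore suffices to prove lower rates for mean models. The next lemma is a variant of Assouad's lemma (see Tsybakov (2009)).

**Lemma 2.** *Let $f_1,\dots,f_d$ be nonzero and orthogonal in $L^2$, and put $F=\sum_k\|f_k\|_2^2$. Let $\omega_1,\dots,\omega_d$ be i.i.d. uniform on $[-1,1]$ or on $[0,1]$, and let $\omega^{(k)}$ be $\omega$ with its $k$th coordinate redrawn. Suppose a random target $f$ satisfies $\int ff_k=\omega_k\|f_k\|_2^2$, and the data have law $P_\omega$ given $\omega$. If*
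$$\sum_k\|f_k\|_2^2\,E\,\mathrm{TV}(P_\omega,P_{\omega^{(k)}})\le\eta F,$$
*then every estimator satisfies $\|\tilde f-f\|_2^2\ge\eta^2F/2$ with probability at least $1-6\eta$.*

*Proof.* Put $\tilde\omega_k=\int\tilde ff_k/\|f_k\|_2^2$. Data drawn from $P_{\omega^{(k)}}$ are independent of $\omega_k$, so for such data $P(|\tilde\omega_k-\omega_k|\le\eta)\le2\eta$. For the actual data it follows that
$$E\sum_k\|f_k\|_2^2\,I(|\tilde\omega_k-\omega_k|\le\eta)\le3\eta F.$$
By Markov's inequality, the sum is at most $F/2$ with probability at least $1-6\eta$. Bessel's inequality completes the proof. ∎

**Lemma 3.** *If $\|f\|_{\mathcal H}\le1$ and $f(t)^2\le n^{-\alpha}$ at every point the design can visit, then $\|f\|_2^2$ is a lower rate, uniformly in $f$. In particular, $n^{-\alpha}$ is a lower rate under either design.*

*Proof.* Let $A_i=nB_i\omega f$ with $B_i\sim\mathrm{Bernoulli}(\eta/n)$. The mean is $\eta\omega f$, and $E|A(t)|^q\le n^{q-1}|f(t)|^q\le1$. All $B_i$ vanish with probability at least $1-\eta$, so any two of the data laws are within $\eta$ in total variation. Apply Lemma 2 with $f_1=\eta f$. For the last claim, take $f=n^{-\alpha/2}\nu_1^{1/2}\phi_1$. ∎

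### S2. Proof of Theorem 1

For $0<|u|\le1$, let $Q_u$ be the law of $2\operatorname{sgn}(u)|u|^{1-s}BW$. Here $B\sim\mathrm{Bernoulli}(|u|^s/2)$, and $W$ is an independent standard exponential variable. Let $Q_0=\delta_0$. Then $Q_u$ has mean $u$. Since $(s-1)q=s$, its $q$th absolute moment is at most $2^{q-1}EW^q\le4$.

The root density of $Q_u$ with respect to $\delta_0$ plus Lebesgue measure is $L^2$-continuous in $u$, and continuously differentiable away from $0$. The Fisher information is
$$\frac{s^2|u|^{s-2}}{2-|u|^s}+\frac{(s-1)^2|u|^{s-2}}2\le2s^2|u|^{s-2}.$$
Integrating along the path gives
$$H^2(Q_u,Q_{u'})\le C(u-u')^2\big(|u|^{s-2}+|u'|^{s-2}\big). \tag{2}$$

Let $\delta^2$ be $c$ times the minimum in the theorem, with $c\le1$. Put $f_\omega=\delta d^{-1/2}\sum_k\omega_ke_k$, with $\omega_k$ uniform on $[-1,1]$. Since $\|f_\omega\|_2^2\le\underline\nu(V)$, we have $\|f_\omega\|_{\mathcal H}\le1$. Given the design, draw $A_{ij}\sim Q_{f_\omega(T_{ij})}$ independently.

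Khintchine's inequality gives $E|f_\omega(t)|^{s-2}\le C\{\delta^2\ell_V(t)/d\}^{s/2-1}$. By (2),
$$\frac1d\sum_kEH^2(P_\omega,P_{\omega^{(k)}})\le\frac{CN}d\sum_k\int\frac{\delta^2e_k^2}d\Big(\frac{\delta^2\ell_V}d\Big)^{s/2-1}=\frac{CN\delta^s}d\int\Big(\frac{\ell_V}d\Big)^{1/\alpha}\le Cc^{1/\alpha}.$$
Choose $c$ so that this is at most $\eta^2$, and apply Lemma 2 with $F=\delta^2$. Lemma 3 supplies the term $n^{-\alpha}$. ∎

### S3. Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *Under random design, let $\zeta_{ij}=\zeta(x_i,\varepsilon_i,T_{ij},U_{ij})$ take values in a separable Hilbert space. Let $\mu(t)$ and $\sigma^2(t)$ be its mean and mean squared norm given $T_{ij}=t$. Then*
$$\Xi=\sup_{f\in V,\ \|f\|_2\le1}\Big\|\frac1N\sum_{i,j}\zeta_{ij}f(T_{ij})-\int\mu f\Big\|\quad\text{satisfies}\quad E\Xi^2\le\int\sigma^2\Big(\frac1n+\frac{\ell_V}N\Big).$$

*Proof.* By Cauchy–Schwarz, $E\Xi^2$ is at most the sum over $k$ of the variances of $N^{-1}\sum_{i,j}\zeta_{ij}e_k(T_{ij})$. Given all $(x_i,\varepsilon_i)$, the summands are independent, so the expected conditional variance is at most $N^{-1}\int\sigma^2e_k^2$.

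The conditional mean is the average of the $n$ i.i.d. terms $\int\bar\zeta_ie_k$, where $\bar\zeta_i(t)=\int_0^1\zeta(x_i,\varepsilon_i,t,u)\,du$. By Bessel's inequality, the variances of these averages sum over $k$ to at most $n^{-1}\int\sigma^2$. ∎

*Proof of Theorem 2.* Let $\beta_V$ be the $\mathcal H^p$-orthogonal projection of $\beta_0$ onto $V^p$. It is feasible, and $\|\beta_0-\beta_V\|_2^2\le\overline\nu(V)$. Put
$$g=\hat\beta-\beta_V,\qquad \xi_{ij}=\psi\big\{[v_{ij}]_{M(T_{ij})}-z_i^T\beta_V(T_{ij})\big\}.$$
We have $\rho'=2\psi$ and $\{\psi(a)-\psi(a')\}(a-a')\ge\tau_0(a-a')^2$. The first-order condition at $\hat\beta$ therefore gives
$$\tau_0\sum_{i,j}w_j\{z_i^Tg(T_{ij})\}^2\le\sum_{i,j}w_j\xi_{ij}z_i^Tg(T_{ij}). \tag{3}$$

Given $T_{ij}=t$, we have $E|v_{ij}|^q\le4$ and $E[z_i\psi\{v_{ij}-z_i^T\beta_0(t)\}]=0$. Moreover $\psi$ is 1-Lipschitz, $|v-[v]_M|\le|v|^qM^{1-q}$ and $[v]_M^2\le|v|^qM^{2-q}$. Hence
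$$|E(z_i\xi_{ij}\mid t)|\le4M(t)^{1-q}+|\beta_0(t)-\beta_V(t)|,\qquad E(\xi_{ij}^2\mid t)\le10M(t)^{2-q}. \tag{4}$$
Here $M^{1-q}=\pi^{\alpha/2}$ and $M^{2-q}=\pi^{\alpha-1}$.

For each $a\le p$, apply Lemma 4 to $z_{ia}\xi_{ij}$, obtaining $\mu_a$ and $\Xi_a$. Apply it also to $z_{ia}z_iK_{T_{ij}}\in\mathcal H^p$, which has norm at most one, obtaining $\Xi_a'$. By (A1), $\Sigma=E(zz^T)$ has smallest eigenvalue $c_0>0$.

Since $\{z^Tg(t)\}^2=\sum_ag_a(t)\langle z_azK_t,g\rangle_{\mathcal H^p}$ and $\|g\|_{\mathcal H^p}\le2$,
$$\frac1N\sum_{i,j}\{z_i^Tg(T_{ij})\}^2\ge c_0\|g\|_2^2-2\|g\|_2\sum_a\Xi_a' .$$
Together with (3), this yields
$$\tau_0c_0\|g\|_2\le\sum_a\big(\|\mu_a\|_2+\Xi_a+2\Xi_a'\big).$$
Put $\pi_0=1/n+\ell_V/N$, and note that $\pi^{\alpha-1}\pi_0\le\pi_0^\alpha+\pi_0$. By (4) and Lemma 4,
$$E\|g\|_2^2\lesssim\overline\nu(V)+\int(\pi_0^\alpha+\pi_0),$$
which proves the theorem. ∎

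*Proof of Corollary 1.* If $q=2$, then $\|\ell_{V_d}/d\|_1=1$. In the second case, Minkowski's inequality gives $\|\ell_{V_d}/d\|_{1/\alpha}\le\sup_k\|\phi_k\|_{2/\alpha}^2$. For $\mathcal W_2^r$, whose eigenvalues are of order $k^{-2r}$, let $V$ be spanned by $d$ disjoint translates of a smooth bump rescaled to width $1/d$. Then $\underline\nu(V)\gtrsim d^{-2r}$ and $\ell_V\lesssim d$.

Let $d$ be the largest positive integer with $\nu_d\ge(d/N)^\alpha$, or $0$ if there is none. Then $d\le N$. Theorem 2 with $V_d$ and Jensen's inequality give the upper bound $\nu_{d+1}+(d/N)^\alpha+n^{-\alpha}$. Theorem 1 and (A3), in dimension $d+1$ and (if $d\ge1$) in dimension $d$, show that each term is a lower rate. By monotonicity, $\nu_{d+1}+(d/N)^\alpha$ is within a factor two of the stated minimum. ∎

### S4. Proof of Theorem 3

(i) The upper bound just proved does not use (A3). For the lower bound, $\sum_k\nu_k\phi_k(t)^2=K(t,t)\le1$ gives $\ell_{V_d}\le1/\nu_d$. Hence $\|\ell_{V_d}/d\|_{1/\alpha}\le(d\nu_d)^{\alpha-1}$, and Theorem 1 gives the lower rate
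$$\min\{\nu_d,\ dN^{-\alpha}\nu_d^{1-\alpha}\}+n^{-\alpha}.$$
Take $d=\lceil N^{\alpha/(2r\alpha+1)}\rceil$, and note that $N^{-\alpha}\le n^{-\alpha}$.

(ii) Define $b$ and $\gamma$ by
$$\theta=\frac{2r\alpha}{2r+b},\qquad(1+\gamma)(1-\alpha)=1-b .$$
The condition $\theta_-<\theta<\theta_+$ gives $b>0$, $0<\gamma<2r-1$ and $2r+b>2r\alpha+1$. With $d=\lceil N^{\alpha/(2r+b)}\rceil$,
$$d^{-2r}\asymp d^bN^{-\alpha}\asymp N^{-\theta},\qquad d^{1/\alpha}/N\lesssim N^{-\theta}. \tag{5}$$

Divide $(0,1/2)$ into consecutive open intervals $I_k$ with lengths proportional to $k^{-1-\gamma}$. For an interval $I$, let $\chi_I$ be one positive arch of a sine function, supported on $I$ and of height one. Thus $\|\chi_I\|_2^2=|I|/2$.

Put $h_k^2=c_2k^{1+\gamma-2r}$ with $c_2\in(0,1]$, and let $\mathcal H$ have orthonormal basis $\{h_k\chi_{I_k}\}$. The supports are disjoint and $h_k\to0$, so the kernel series converges uniformly and $K$ is continuous. Its eigenvalues are $h_k^2|I_k|/2\asymp k^{-2r}$.

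On $I_k$, $k\le d$, we have $\ell_{V_d}\le2/|I_k|$, and $\ell_{V_d}$ vanishes elsewhere. Therefore
$$\int\ell_{V_d}^\alpha\lesssim\sum_{k\le d}|I_k|^{1-\alpha}\asymp d^b,\qquad\|\ell_{V_d}/d\|_{1/\alpha}\lesssim d^{\gamma(1-\alpha)}=d^{\alpha-b}.$$
By (5), Theorems 1 and 2 both give $N^{-\theta}+n^{-\alpha}$. ∎

This kernel is defined for any $\gamma\in(0,2r-1)$, and it proves the claim about grids after Theorem 7. The intervals $I_{k+1},\dots,I_{2k}$ contain at most $Cmk^{-\gamma}+1$ points of the equispaced grid. For $k=\lceil C'm^{1/(1+\gamma)}\rceil$ with $C'$ large, one of them contains none. Apply Lemma 3 to its basis function.

### S5. Proof of Theorem 4

*The kernel.* Keep $b,\gamma,d,I_k,h_k$ from S4. For a small $\kappa>0$, put
$$D_k=\lceil k^\kappa\rceil,\qquad\Lambda_k=D_k^{(2r+1/2)/(s-2)}.$$
Choose $\kappa$ so that $\kappa\alpha/2<b$, $1+\kappa\le1/\alpha$ and $D_k\Lambda_k^2h_k^2\to0$. Choose $c_2$ so that $2D_k\Lambda_k^2h_k^2\le1$ for all $k$.

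In $(1/2,1)$, place disjoint intervals $J_{kl}$, $l\le2D_k$, called cells. For each $k$ they have equal lengths, and their union $J_k$ has length $|I_k|D_k^{-2r}\Lambda_k^{-2}\le|I_k|$. Since $\alpha s=2$ and $\alpha<2r$,
$$|J_k|\Lambda_k^s=|I_k|D_k^{1/2},\qquad D_k^\alpha|J_k|^{1-\alpha}=|I_k|^{1-\alpha}D_k^{\alpha/2-2r}\le|I_k|^{1-\alpha}D_k^{-\alpha/2}. \tag{6}$$

Let $\mathcal H$ consist of the functions
$$f=\sum_k\Big(\bar c_k\chi_{I_k}+\Lambda_k\sum_lc_{kl}\chi_{J_{kl}}\Big),\qquad\|f\|_{\mathcal H}^2=\sum_{k,l}\frac{c_{kl}^2}{2D_kh_k^2}<\infty,$$
where $\bar c_k$ is the average of the $c_{kl}$ over $l$. We call the $k$th summand block $k$.

On $I_k\cup J_k$ we have $K(t,t)\le2D_k\Lambda_k^2h_k^2$, so $K$ is continuous and bounded by one. Block $k$ has one eigenvalue $h_k^2(|I_k|+\Lambda_k^2|J_k|)/2\asymp k^{-2r}$. Its other $2D_k-1$ eigenvalues equal $h_k^2\Lambda_k^2|J_k|/2\asymp k^{-2r(1+\kappa)}$. For large $y$, the number of eigenvalues above $y^{-2r}$ is thus of order $y$. Hence $\nu_k\asymp k^{-2r}$.

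*Upper bound for all $\tau$.* Let $V$ consist of the first $d$ blocks. Then $\overline\nu(V)\lesssim d^{-2r}$ and $\dim V\lesssim d^{1/\alpha}$. Since $V$ is contained in the span of the individual arches, $\ell_V\le2/|I_k|$ on $I_k$ and $\ell_V\le4D_k/|J_k|$ on $J_k$. By (6), $\int\ell_V^\alpha\lesssim d^b$. Theorem 2 and (5) give $N^{-\theta}+n^{-\alpha}$.

*Upper bound for $\tau=1/2$.* Now $E(z_iv_{ij}\mid T_{ij}=t)=\Sigma\beta_0(t)$. The matrix $\Sigma$ is fixed by (A1), so it suffices to estimate each component $f=(\Sigma\beta_0)_a$. This function lies in the unit ball of $\mathcal H$.

Let $\chi$ be either $\chi_{J_{kl}}$ or $\sum_l\chi_{J_{kl}}$, with support $J$. The coefficient $\int f\chi/\|\chi\|_2^2$ equals $\Lambda_kc_{kl}$ or $\Lambda_k\bar c_k$, respectively. It can be estimated with mean squared error at most
$$C\{(N|J|)^{-\alpha}+n^{-\alpha}\}.$$
Indeed, if $N|J|<1$, use zero. Otherwise use $N^{-1}\sum_{i,j}z_{ia}[v_{ij}]_M\chi(T_{ij})/\|\chi\|_2^2$ with $M^q=\min(n,N|J|)$. Its bias is $O(M^{1-q})$. By Lemma 4 with $\zeta_{ij}=z_{ia}[v_{ij}]_MI(T_{ij}\in J)$, its variance is $O[M^{2-q}\{1/n+1/(N|J|)\}]$.

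For $k\le d'$, estimate $f$ on each cell from that cell's coefficient, and on $I_k$ from the pooled coefficient. Estimate the remaining blocks by zero. By (6), the risk is at most a constant times
$$d'^{-2r}+n^{-\alpha}+N^{-\alpha}\sum_{k\le d'}\Big(\frac{|I_k|}{\Lambda_k^2|J_k|^\alpha}+D_k^\alpha|J_k|^{1-\alpha}\Big)\lesssim d'^{-2r}+n^{-\alpha}+N^{-\alpha}d'^{\,b-\kappa\alpha/2}.$$
Optimizing over $d'$ gives $\theta'=2r\alpha/(2r+b-\kappa\alpha/2)>\theta$.

*Lower bound for $\tau\ne1/2$.* We use only the blocks $d<k\le2d$. For a small $c>0$, put
$$a_k=c(N|I_k|)^{-1/s},\qquad\varpi_k=(\Lambda_ka_k)^s.$$
By (5), $\sum_ka_k^2|I_k|\asymp c^2N^{-\theta}$ and $\sum_ka_k^2/h_k^2\lesssim c^2$. In particular $\Lambda_ka_k\lesssim c$, so $\varpi_k\le1/2$ for small $c$.

Fix $k$, and write $\varpi=\varpi_k$ and $L=\varpi^{-1/q}$, so that $\varpi L=\Lambda_ka_k$. For $|u|\le1$, define $Y_u$ as follows.

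- With probability $1-\varpi$, it is zero.
- Otherwise its sign $\varsigma$ is $+1$ with probability $1-\tau$ and $-1$ with probability $\tau$.
- Given $\varsigma$, its modulus is $3L$ with probability $(1+\varsigma u)/2$, and $L$ otherwise.

The law of $Y_u$ is affine in $u$, and $E|Y_u|^q\le3^q$. For $|e|\le L$,
$$E\psi(Y_u-e)=(1-\varpi)\psi(-e)+2\varpi\tau(1-\tau)(uL-e).$$
For $u\ge0$, the expectiles of $Y_u$ and $Y_{-u}$ are therefore $B_k^+\Lambda_ka_ku$ and $-B_k^-\Lambda_ka_ku$, where
$$B_k^+=\frac{2\tau}{1-\varpi+2\varpi\tau},\qquad B_k^-=\frac{2(1-\tau)}{1-\varpi+2\varpi(1-\tau)}.$$
Both are at most $4$. The denominators sum to $2$, so their product is at most one, and
$$|B_k^+-B_k^-|\ge2(1-\varpi)|2\tau-1|\ge|2\tau-1|.$$

Draw the $\omega_k$ independently and uniformly on $[0,1]$. Group the cells of block $k$ into $D_k$ pairs. In each pair, an independent fair coin assigns $u=\omega_k$ to one cell and $u=-\omega_k$ to the other. Set $c_{kl}=B_k^+a_k\omega_k$ or $-B_k^-a_k\omega_k$ accordingly. This defines $f$, with $\|f\|_{\mathcal H}\le1$ for small $c$. Whatever the coins show,
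$$\bar c_k=(B_k^+-B_k^-)a_k\omega_k/2 .$$

Given $\omega$, the coins and the design, generate independent responses. At a point $t$ in one of these cells, take $y=c_1\chi_{J_{kl}}(t)Y_u$, where $c_1=1/10$. Elsewhere take $y=c_1S(A)$ with $A\sim Q_{f(t)}$. Every realization of $\omega$ and the coins gives a member of $\mathcal P_q$ with $\beta_0=(c_1f,0,\dots,0)^T$.

Let $P_\omega$ be the data law with the coins averaged out. Condition on the design and on which of the variables $Y_u$ are nonzero. The law of this information does not involve $\omega$ or the coins. Given it, the data from different pairs and from different intervals $I_k$ are independent.

If a pair contains at most one nonzero observation, its data law does not depend on $\omega_k$, because the law of $Y_u$ is affine in $u$. By (6), the probability that some pair of block $k$ contains two nonzero observations is at most
$$D_k(N|J_k|\varpi_k/D_k)^2=c^{2s}.$$
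By (2), the observations in $I_k$ contribute an expected squared Hellinger distance of at most $CN|I_k|a_k^s=Cc^s$. Consequently
$$\mathrm{TV}(P_\omega,P_{\omega^{(k)}})\le c^{2s}+Cc^{s/2},$$
which is at most $\eta$ for small $c$.

Apply Lemma 2 with $f_k=(B_k^+-B_k^-)a_k\chi_{I_k}/2$. Then $F\gtrsim c^2(2\tau-1)^2N^{-\theta}$, and Lemma 3 adds the term $n^{-\alpha}$. ∎

### S6. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* We first show that
$$\Gamma(u)=\sup\Big\{\sum_k\|f_k\|_2^2:\ \sum_k\|f_k\|_{\mathcal H}^2\le1,\ \ \sum_kf_k(t_j)^2\le u\text{ for all }j\Big\}, \tag{7}$$
where the supremum is over finite families in $\mathcal H$. Summing (1) over a family shows that the supremum is at most $\lambda+u\sum_jw_j$ for every admissible $(\lambda,w)$.

Conversely, the vectors formed by the $m+2$ sums in (7) make up a convex cone in $\mathbb R^{m+2}$. Its origin satisfies the constraints strictly, and the supremum is finite. By Lagrange duality under Slater's condition, there are $\lambda,w_j\ge0$ for which the supremum equals
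$$\lambda+u\sum_jw_j+\sup\sum_k\Big\{\|f_k\|_2^2-\lambda\|f_k\|_{\mathcal H}^2-\sum_jw_jf_k(t_j)^2\Big\}.$$
The last supremum is unconstrained and finite, so it is zero by homogeneity. Thus $(\lambda,w)$ is admissible, which proves (7) and attainment of the minimum.

Put $L=\log3m$, $u=n^{-\alpha}L^{\alpha-1}$ and $\varpi=\min(1,L/n)$. Take a family in (7) with value at least $\Gamma(u)/2$. An orthogonal transformation of the family preserves all the sums, so we may assume that the $f_k$ are orthogonal in $L^2$ and nonzero. For $\eta\le1/2$ and $\omega_k$ uniform on $[-1,1]$, let
$$A_i=\frac{B_i}{\varpi}\sum_k\big(\eta\omega_k+\sqrt{n\varpi}\,G_{ik}\big)f_k,$$
with independent $B_i\sim\mathrm{Bernoulli}(\varpi)$ and $G_{ik}\sim N(0,1)$. The mean is $f_\omega=\eta\sum_k\omega_kf_k$.

Redrawing one $\omega_k$ gives Kullback–Leibler divergence at most $n\varpi(2\eta)^2/(2n\varpi)=2\eta^2$. By Pinsker's inequality, the total variation is at most $\eta$. By Lemma 2, the squared error is at least $\eta^4\Gamma(u)/4$ with probability at least $1-6\eta$.

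It remains to check that most $\omega$ give mean models. Markov's inequality gives $P(\|f_\omega\|_{\mathcal H}>1)\le\eta^2$. Hoeffding's inequality gives
$$P\Big\{\max_jf_\omega(t_j)^2>Lu\Big\}\le2me^{-L/(2\eta^2)}\le e^{1-1/(2\eta^2)}\le2\eta^2 .$$
Outside these two events,
$$E|A(t_j)|^q\le\varpi^{1-q}\{f_\omega(t_j)^2+n\varpi u\}^{q/2}\le2 .$$
To see the last inequality, note that if $L\le n$, both terms in braces are at most $Lu=\varpi^\alpha$. If $L>n$, then $\varpi=1$ and both terms are at most one.

For every estimator, some mean model therefore has error at least $\eta^4\Gamma(u)/4$ with probability at least $1-6\eta-3\eta^2$. Apply Lemma 1. ∎

*Proof of Theorem 6.* Relations (3) and (4) hold with $\beta_V=\beta_0$. Put
$$\bar\xi_j=\frac1n\sum_iz_i\xi_{ij},\qquad\hat\Sigma=\frac1n\sum_iz_iz_i^T .$$
By (4) with $M=n^{1/q}$, we have $E|\bar\xi_j|^2\le26n^{-\alpha}$. Also $E\|\hat\Sigma-\Sigma\|^2\le1/n$. Since $|g(t_j)|\le2$, inequality (3) gives
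$$\tau_0c_0\sum_jw_j|g(t_j)|^2\le\sum_jw_j\big(|\bar\xi_j|+2\|\hat\Sigma-\Sigma\|\big)|g(t_j)| .$$
By Cauchy–Schwarz, $E\sum_jw_j|g(t_j)|^2\le Cn^{-\alpha}\sum_jw_j$. Apply (1) to each component of $g$, and use $\|g\|_{\mathcal H^p}\le2$. ∎

### S7. Proofs of Theorem 7, Corollary 2 and Proposition 1

*Proof of Theorem 7.* Some $f\in V_{m+1}$ with $\|f\|_{\mathcal H}=1$ vanishes at all $m$ design points. It has $\|f\|_2^2\ge\nu_{m+1}$, so Lemma 3 gives the lower rate.

For the design, let $G=\int K_t\otimes K_t\,dt$. This is a positive trace-class operator on $\mathcal H$ with eigenvalues $\nu_k$, and $\langle f,Gf\rangle_{\mathcal H}=\|f\|_2^2$. Put $\delta=2/m$. For a positive, boundedly invertible operator $A$, put $\Phi(A)=\operatorname{tr}(A^{-1}G)$.

We claim that if $\Phi(A)\le1/(3\delta)$, then for $t$ in a set of positive measure
$$A_t=A-\delta G+2\delta K_t\otimes K_t$$
is positive and boundedly invertible, with $\Phi(A_t)\le\Phi(A)$.

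Indeed, $G\preceq\Phi(A)A$, so $Z=(A-\delta G)^{-1}$ exists and $A^{-1}\preceq Z\preceq\frac32A^{-1}$. Hence $2\delta\operatorname{tr}(ZG)\le1$, and
$$0\le\Theta:=\operatorname{tr}(ZG)-\Phi(A)=\delta\operatorname{tr}(ZGA^{-1}G)\le\delta\operatorname{tr}(ZGZG).$$
The Sherman–Morrison formula gives
$$\Phi(A_t)-\Phi(A)=\Theta-\frac{2\delta\langle K_t,ZGZK_t\rangle}{1+2\delta\langle K_t,ZK_t\rangle}.$$
The numerator of the fraction integrates to $2\delta\operatorname{tr}(ZGZG)\ge2\Theta$, and its denominator integrates to at most $2$. The fraction is therefore at least $\Theta$ on a set of positive measure, which proves the claim.

Start from $A=\lambda I+G$, for which $\Phi(A)=\sum_k\nu_k/(\nu_k+\lambda)\le m/6=1/(3\delta)$. Apply the claim $m$ times, each time at a new point. The result is
$$\lambda I-G+\frac4m\sum_jK_{t_j}\otimes K_{t_j}\succeq0,$$
which is (1).

If $\nu_k\asymp k^{-2r}$, then $\sum_k\nu_k/(\nu_k+\lambda)\lesssim\lambda^{-1/(2r)}$, so we may take $\lambda=Cm^{-2r}$. Theorem 6 completes the proof. ∎

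*Proof of Corollary 2.* A smooth bump of unit $\mathcal H$-norm filling the largest gap has squared $L^2$-norm of order $\Delta^{2r}$. Lemma 3 gives the lower bound.

For the upper bound, if $\Delta>1/(8r)$, take $\lambda=1$ and $w=0$. Otherwise divide $[0,1]$ into equal intervals of length $h\in[4r\Delta,8r\Delta]$. Cut each interval $I$ into $2r$ equal pieces, and pick a design point inside every second piece. This gives $r$ points at mutual distance at least $h/(2r)$.

On $I$, a function $f$ differs from its Taylor polynomial of degree $r-1$ by at most $h^{r-1/2}\|f^{(r)}\|_{L^2(I)}$. Lagrange interpolation bounds that polynomial by its values at the chosen points. Therefore
$$\int_If^2\le Ch^{2r}\int_I(f^{(r)})^2+Ch\sum_{\text{chosen }t_j\in I}f(t_j)^2 .$$
Summing over $I$ gives (1) with $\lambda\lesssim\Delta^{2r}$ and $\sum_jw_j\lesssim1$. Apply Theorem 6. ∎

*Proof of Proposition 1.* Let $f_1,\dots,f_d$ be disjoint translates of a smooth bump of width $1/d$ and unit $\mathcal H$-norm. Then $2\delta:=\|f_k\|_2\asymp d^{-r}$ and $\|f_k\|_\infty\lesssim d^{1/2-r}$. Write $\tilde\beta[f]$ for the estimate when the averages equal $f(t_j)$.

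If $\|\tilde\beta[f]-f\|_2\ge\delta$ for some $f=\pm f_k$, the noiseless model with $\beta_0=f$ has risk at least $\delta^2$.

Otherwise $\|\tilde\beta[f]\|_2>\delta$ for all these $f$. Take $\beta_0=0$. Let $\varepsilon_i$ equal each of the functions $\pm nf_k$ with probability $1/(2nd)$, and zero otherwise. This error is centered, and
$$E|\varepsilon(t)|^q\le Cn^{q-1}d^{-1-q(r-1/2)}\le1$$
for $d=\lceil C'n^{\alpha/(2r+1-\alpha)}\rceil$. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one subject has a nonzero error, and the averages are then those of some $\pm f_k$. The risk is thus at least $\delta^2/e\asymp n^{-2r\alpha/(2r+1-\alpha)}$. ∎
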